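\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\memaudit}{\textsc{MemAudit}}
\newcommand{\gvt}{\textsc{GVT}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Buy}{\textsc{Buy}}
\newcommand{\Take}{\textsc{Take}}
\newcommand{\Pin}{\textsc{Pin}}

\title{The Memory-Writing Staircase:\\
Exact Ratios for Insertion-Only Budgeted Writers\\
with Feasible Marginals and a Known Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budgeted memory writer reads $T$ experiences in order, keeps at most one representation of each, and is scored by a monotone submodular objective. The reference writer of \memaudit\ runs a grid of insertion-only stores and guarantees almost $1/4$ of the optimum when no representation costs more than half of the budget $B$. We determine how far this can be raised by writers that likewise never delete, know the optimal value, and see only the marginals of insertions that fit. The answer is $2/5$. A number of stores depending only on $\varepsilon$ attains $2/5-\varepsilon$, and no randomized writer with $o(T^2)$ stores exceeds $2/5+o(1)$. More generally, with integer costs at most $B/k$, budget $B\le T^{\log T}$, and $T^\beta$ stores for a non-integer $\beta>0$, the optimal ratio tends to $m/(2m+1)$, where $m=\max\{k,\lceil\beta\rceil\}$. The hard packages use clipped coverage and polynomially many representations per experience. For one deterministic store we find the optimal ratio for every $k\ge2$. It is $1/4$ at $k=2$ and tends to $(e-1)/(2e-1)\approx0.387$, a limit that randomization does not improve. The one-store bounds hold even if the writer sees full coverage rows.
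\end{abstract}

\section{Introduction}

An agent with persistent memory decides what to keep before it knows what it will experience next. Each experience may be stored in several forms, at different costs, and all of them draw on one budget. \memaudit\ \cite{memaudit} turns this decision into a finite package and scores a store against the exact package optimum. Its reference writer, grouped value-threshold (\gvt), is guaranteed $(1-\varepsilon)/4$ of that optimum if every cost is at most half of the budget and the threshold grid contains a suitable value \cite[Theorem~5]{memaudit}.

This paper asks how much of the missing three quarters any writer of this kind can recover. The package optimum is computed in hindsight. A low ratio may therefore come from a weak selection rule, or it may come from having to commit early. Telling the two apart requires a limit that holds for all writers, together with a writer that meets it.

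The limit turns out to depend on a resource that the \gvt\ guarantee leaves implicit, namely the number of stores run in parallel. It depends on this number in steps. At half-budget costs, one deterministic store cannot beat $1/4$, and a constant number of stores can approach $2/5$. Further stores then give nothing until there are about $T^2$ of them. The ratio then rises to $3/7$ and stays there until about $T^3$ (Table~\ref{tab:main}).

\begin{table}[h]
\centering
\small
\caption{Optimal ratios of insertion-only writers that know $\opt$ and see feasible marginals, for costs at most $B/k$. The second row is a supremum over constants. The last two rows are limits as $T\to\infty$, with integer costs and $B\le T^{\log T}$.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Stores & $k=2$ & $k=3$ & $k\to\infty$\\
\midrule
One, deterministic & $1/4$ & $7/23$ & $(e-1)/(2e-1)$\\
Constantly many & $2/5$ & $3/7$ & $1/2$\\
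$T^{2.5}$ & $3/7$ & $3/7$ & $1/2$\\
$T^{3.5}$ & $4/9$ & $4/9$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
We prove four results about insertion-only writers that know the optimal value. (i) We construct packages with costs at most $B/m$ on which $o(T^m)$ stores with feasible marginals obtain only $m/(2m+1)+o(1)$. (ii) We match this bound up to $\varepsilon$, using $O_{m,\varepsilon}(1)$ stores for costs at most $B/m$ and $O_{m,\varepsilon}(T^{m-1}\log 2B)$ stores for arbitrary integer costs. (iii) We determine the deterministic one-store ratio for each cost bound $B/k$, $k\ge2$, and the randomized one-store ratio as $k\to\infty$. (iv) At half-budget costs, we show that no threshold grid lifts \gvt\ above $1/3$, and that full coverage rows do not lift $o(T)$ stores above $7/16+o(1)$.

\paragraph{Relation to streaming knapsack.}
Hajiaghayi, Mittal, and Monemizadeh \cite{hmm} recently obtained the optimal single-pass ratio $1/2-\varepsilon$ for monotone submodular maximization under a knapsack constraint alone. Their model has no representation groups and lets an algorithm drop elements from memory. Our lower bounds show that, for any fixed cost bound $B/k$, this ratio is out of reach for a bounded number of insertion-only stores with groups and feasible marginals. We know of no earlier lower bound for this setting.

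\section{Packages and Writers}\label{sec:model}

A package has disjoint candidate groups $G_1,\ldots,G_T$, one per experience, costs $c_u>0$, a budget $B$, and a normalized monotone submodular objective $F$. A store $X$ is feasible if $c(X)\le B$ and $|X\cap G_t|\le1$ for all $t$. We write $\opt$ for the best feasible value and $\Delta(u\mid X)=F(X\cup\{u\})-F(X)$. A candidate $u$ \emph{fits} $X$ if $c(X)+c_u\le B$. A package is \emph{$k$-small}, for an integer $k\ge1$, if every cost is at most $B/k$.

Costs and budgets are integers, although we often rescale them to make $B=1$. Among the positive results, only Theorem~\ref{thm:stair}(c) uses integrality. Groups may be empty, so a stream can be padded to a fixed length. The positive results hold for every $F$. The hard packages use the default objective of \cite{memaudit}, \emph{clipped coverage} over weighted evidence units $r$:
\[
F(X)=\sum_r w_r\min\Bigl\{1,\sum_{u\in X}a_{ur}\Bigr\},\qquad a_{ur}\in[0,1].
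\]

\begin{definition}[Writers and ratios]
An $L$-store writer is given $T$, $B$, and a number $V$ with $0<V\le\opt$. It starts with $L$ empty stores. When $G_t$ arrives, it may insert into each store one candidate of $G_t$ that fits. Stores change in no other way. The writer's value is that of its best final store. It has ratio $\rho$ on a class of packages if, given $V=\opt$, its expected value is at least $\rho\,\opt$ on each of them.
\end{definition}

\begin{definition}[Access to the objective]
A \emph{marginal writer} sees the cost of each arriving candidate $u$, and sees $\Delta(u\mid X)$ for each of its stores $X$ that $u$ fits. A \emph{row writer} also sees the evidence weights and the whole coverage row of each arriving candidate.
\end{definition}

The stores of a writer share all information, and computation is unrestricted. \gvt\ with $L$ thresholds is an $L$-store marginal writer: each store considers the fitting candidates whose marginal density passes its threshold, and inserts the one with the largest marginal.

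Our lower bounds reveal $\opt$ exactly, and our writers guarantee a fraction of any $V\le\opt$. The \gvt\ theorem assumes a grid point $\lambda$ with $(1-\varepsilon)\opt\le2B\lambda\le\opt$. Under that assumption, running one of our writers with $V=2B\lambda$ at every grid point loses only a factor $1-\varepsilon$.

\section{Exact Ratios and Reference Writers}\label{sec:results}

We begin with a negative control, which shows that reaching the optimal ratio needs a new writer. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[No grid lifts \gvt\ above one third]\label{prop:gvt}
For every $\varepsilon>0$ there is a $2$-small clipped-coverage package on which \gvt\ obtains at most $(1/3+\varepsilon)\opt$ at every threshold.
\end{proposition}

\begin{theorem}[Many stores]\label{thm:stair}
Fix an integer $m\ge1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For each $T\ge m+2$ there is a distribution over $m$-small clipped-coverage packages with $T$ groups and $\opt=2m+1$ on which every randomized $L$-store marginal writer has value at most $m$ with probability at least $1-2L/\binom{T-2}{m}$. The budget and the group sizes are $O_m(T^m)$.
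\item A deterministic marginal writer with $2^{\mathrm{poly}(m/\varepsilon)}$ stores has value at least $(\frac{m}{2m+1}-\varepsilon)V$ on every $m$-small package.
\item A deterministic marginal writer with $2^{\mathrm{poly}(m/\varepsilon)}\,T^{m-1}\log_2(2B)$ stores has value at least $(\frac{m}{2m+1}-\varepsilon)V$ on every package with integer costs and budget.
\end{enumerate}
\end{theorem}

\begin{corollary}[The staircase]
Fix $k\ge1$ and a non-integer $\beta>0$, and put $m=\max\{k,\lceil\beta\rceil\}$. On $k$-small packages with $T$ groups, integer costs, and integer budget $B\le T^{\log T}$, the best ratio of a marginal writer with $\lfloor T^\beta\rfloor$ stores tends to $m/(2m+1)$ as $T\to\infty$, with or without randomization.
\end{corollary}

Part (a) applies because $\beta<m$ and $m\ge k$. Part (b) matches it if $m=k$, and part (c) matches it if $m=\lceil\beta\rceil$.

\begin{theorem}[One store]\label{thm:one}
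For $k\ge2$, let $E_k=(1+1/k)^{k-1}$ and $\alpha_k=(E_k-1)/(2E_k-1)$.
\begin{enumerate}[label=(\alph*)]
\item A deterministic one-store marginal writer has value at least $\alpha_kV$ on every $k$-small package.
\item No deterministic one-store row writer has ratio above $\alpha_k$ on $k$-small clipped-coverage packages.
\item For every $\varepsilon>0$ and all large enough $k$, no randomized one-store row writer has ratio above $\frac{e-1}{2e-1}+\varepsilon$ on $k$-small clipped-coverage packages.
\end{enumerate}
\end{theorem}

Since $\alpha_2=1/4$, a single correctly tuned \gvt\ store is optimal among deterministic one-store writers at half-budget costs.

\paragraph{The rising-price writer.}
This is the writer of Theorem~\ref{thm:one}(a). Scale costs so that $B=1$, and start with the price $\lambda_0=V/(2E_k-1)$. In each group, find the fitting candidate that maximizes the \emph{surplus} $\Delta(u\mid X)-\lambda c_u$. If the surplus is positive, insert the candidate and multiply $\lambda$ by $1+c_u$.

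\paragraph{The programmed writer.}
This is the writer of Theorem~\ref{thm:stair}(b,c). Replace $F$ by $\min\{F/V,1\}$. This function is monotone submodular with optimum $1$, and its feasible marginals can be computed from those of $F$. Set
\[
\theta=\frac1{2m+1},\qquad q=\lceil1/\varepsilon\rceil,\qquad \sigma=\frac1{12mq},\qquad\gamma=\sigma^3 .
\]
Given a \emph{scale} $D$, write $\hat c=c/D$. A \emph{program} is a list of instructions, each of which starts at the group after the one where its predecessor ended. There are three kinds.
\begin{itemize}
\item $\Buy(\lambda)$, for $\lambda\in\sigma\mathbb Z\cap[0,3/\sigma]$. In each group, among candidates with $\hat c_u\le\gamma$, insert one that maximizes the surplus $\Delta(u\mid X)-\lambda\hat c_u$, provided it is positive. End once these insertions have total scaled cost at least $\gamma$ or total gain at least $\gamma^2$.
\item $\Take(s,v)$, for $s,v\in\gamma^2\mathbb Z\cap[0,1]$. Wait for a candidate with $\hat c_u\le s$ and $\Delta(u\mid X)\ge v$, insert it, and end.
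\item $\Pin(t,v)$, for $t\in[T]$ and $v$ as above. Wait for $G_t$, insert its cheapest candidate with $\Delta(u\mid X)\ge v$, and end.
\end{itemize}
Only fitting candidates are considered, and ties follow a fixed order.

The writer enumerates all programs of length at most $2/\gamma^2$, with all ways of marking some of their instructions. For each it keeps two stores. The \emph{main} store executes the program. The \emph{shadow} store makes only the insertions of marked instructions, at the same time as the main store. After the program has ended, the shadow store inserts the first fitting candidate whose marginal against it is at least $\theta$. For part (b), $D=B$ and \Pin\ is not allowed. For part (c), $D$ ranges over $1,2,4,\ldots,2^{\lceil\log_2B\rceil}$, and a program has at most $m-1$ \Pin\ instructions. This gives the stated numbers of stores.

The analysis finds a program whose price rises when it spends faster than the optimum and falls when it spends more slowly. This program obtains almost half of the optimum, but it may slightly exceed the budget. If the optimum has $m$ expensive items, skipping any one of them removes the excess. Skipping an item of marginal at most $\theta$ leaves about $(1-\theta)/2$. If all $m$ items have larger marginals, the shadow store collects about $m\theta$. Both quantities equal $m/(2m+1)$.

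\section{Budget-Tight Packages}\label{sec:tight}

We now construct the packages for Theorem~\ref{thm:stair}(a). Their costs hide which experiences are worth storing, and their objective hides which representation is the useful one.

Let $N=T-2$ and $M=\binom Nm$. Draw a uniformly random $m$-subset $S\subseteq[N]$, with indicator vector $(s_1,\ldots,s_N)$. Let $p_t\in\{0,\ldots,M\}$ count the $m$-subsets of $[N]$ whose first $t$ indicator bits are lexicographically smaller than $(s_1,\ldots,s_{t-1},1)$. Then
\begin{equation}\label{eq:sep}
p_t\text{ depends only on }s_1,\ldots,s_{t-1},\qquad p_t<p_{t'}\ \text{ for all }t\in S,\ t'\in[N]\setminus S .
\end{equation}
Indeed, if $t\in S$, every subset counted by $p_t$ precedes $S$ lexicographically. If $t'\notin S$, then $p_{t'}$ counts $S$ and all its predecessors.

Put $A=2mM+3$ and $B=(m+1)A-1$. Each of $G_1,\ldots,G_{N+1}$ contains $n=mM$ candidates of a common cost,
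\[
c_t=A+2p_t\quad(t\le N),\qquad c_{N+1}=B-1-\sum_{t\in S}c_t=A-2-2\sum_{t\in S}p_t .
\]
In each of these groups, one independently and uniformly chosen candidate is \emph{novel}, and the others are \emph{redundant}. The last group contains a single \emph{summary} of cost $1$. Every cost lies in $[1,A+2M]$ and $m(A+2M)\le B$, so the package is $m$-small.

Each novel candidate covers a private unit of weight $1$. One further unit has weight $m$. The summary covers it fully, and each redundant candidate covers a $1/m$ fraction of it. Thus
\begin{equation}\label{eq:hardF}
F(X)=\#\mathrm{novel}(X)+\min\bigl\{m,\ \#\mathrm{redundant}(X)+m\cdot\mathbf 1[\text{summary}\in X]\bigr\}.
\end{equation}
Before the summary arrives, novel and redundant candidates can be distinguished only by a set of $m+1$ candidates. Such a set is feasible only if it uses exactly the groups $S\cup\{N+1\}$. To learn anything about the objective in time, a writer therefore needs a store that has already guessed $S$.

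\section{Full-Row Stress Packages}\label{sec:rows}

Against row writers, the useful representation has to be determined by later groups. Let $\Omega$ be a unit cube with uniform measure $\nu$ and a separate coordinate for every candidate that might be offered. Candidates are subsets of $\Omega$, and $F$ is the measure of their union. Each construction can offer only finitely many sets. Taking the atoms they generate as evidence units gives a clipped-coverage objective whose units and weights are fixed in advance.

Let $U\subseteq\Omega$ depend only on coordinates of earlier groups. A \emph{round of size $a$ on $U$} is a group of $n$ candidates of the form $\{y\in U:y_j\le a/\nu(U)\}$, each using its own coordinate $j$. One of them, chosen uniformly, is the \emph{secret}. The \emph{remainder} is $U$ minus the secret. The choice of secret affects only later groups, so an $L$-store writer inserts it with probability at most $L/n$. A \emph{cleanup of $U$} consists of $R$ rounds of size $\nu(U)/R$, the first on $U$ and each later one on the preceding remainder.

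\begin{lemma}[A cleanup leaves half]\label{lem:cleanup}
The secrets of a cleanup partition $U$. A store that covers $C$ beforehand and inserts none of these secrets leaves at least $\frac12(1-\frac1R)\,\nu(U\setminus C)$ of $U$ uncovered.
\end{lemma}

For Theorem~\ref{thm:one}(c), phases of increasing value are followed by a cleanup at an unknown time. Spending too early leaves no budget for better phases, and spending too late leaves only the cleanup. The same device shows that a gap below $1/2$ persists for many stores when the access restriction is removed.

\begin{proposition}[Full rows do not close the gap]\label{prop:rows}
For all $N,R\ge1$, every randomized $L$-store row writer has ratio at most $7/16+1/R+3L/N$ on $2$-small clipped-coverage packages with $T=N+R+1$ groups and $\log B=O(N\log 3R)$.
\end{proposition}

For fixed $R$, Theorem~\ref{thm:stair}(c) with $m=4$ approaches $4/9>7/16$ on these packages using polynomially many stores. So the number of stores matters for row writers too.

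\section{Related Work}

\paragraph{Streaming submodular selection.}
Threshold grids go back to \cite{sieve}. For knapsack constraints, Huang, Kakimura, and Yoshida \cite{hky} combined density thresholds with approximate guesses about large optimal items, an idea that \Take\ reuses. Huang and Kakimura \cite{hk} reached $2/5-\varepsilon$. That constant is a guarantee for ungrouped streams, and it was improved to $1/2-\varepsilon$ in \cite{hmm}. The latter paper also uses nearly equal costs to prove hardness for non-monotone objectives. Our objective \eqref{eq:hardF} adapts the feasible-query lower bound of $1/2$ due to Norouzi-Fard et al.\ \cite{nf}. Coupling it to the costs is what takes the bound below $1/2$. The rounds of Section~\ref{sec:rows} follow the coverage construction of Feldman et al.\ \cite{fnsz} and the triangular instances of Karp, Vazirani, and Vazirani \cite{kvv}.

\paragraph{Choice within a group.}
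Choosing one label per item also arises in $k$-submodular maximization. In the monotone case with label-independent costs, Pham et al.\ \cite{pham} give a single-pass $1/4-\varepsilon$ guarantee. Wang \cite{wang} obtains $1/2$ offline and sharpens the analysis of several greedy and streaming variants. Spaeh, Ene, and Nguyen \cite{sen} choose labels by surplus in an online model that permits deletion. Multiplicative prices are classical in online packing \cite{aap}, and our debt-based price uses a quadratic drift argument in the style of \cite{neely}.

\paragraph{Parallel solutions and advice.}
Online algorithms that return the best of several solutions were studied by Halld\'orsson et al.\ \cite{himt}. The model is close to advice complexity, since $2^b$ stores can simulate $b$ advice bits. B\"ockenhauer et al.\ \cite{bkkr} use logarithmic advice to name the heavy items of a linear knapsack instance, as \Pin\ does. Property \eqref{eq:sep} is a polynomial-precision form of the binary separation device of Boyar et al.\ \cite{bkll}.

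\section{Scope and Limitations}

These are worst-case results, and they do not predict ratios on the natural packages of \cite{memaudit}. The programmed writer identifies the right constant, but its dependence on $\varepsilon$ makes it impractical. The rising-price writer costs no more to run than one \gvt\ threshold.

The staircase is exact for marginal writers with unrestricted group sizes. Its lower bound does not cover bounded groups, deletion, cloning of stores, or other queries to $F$. Queries to infeasible sets are known to help in related models \cite{fnsz}. For row writers with constantly many stores and half-budget costs, we show only that the optimal ratio lies in $[2/5,7/16]$. We also leave open the randomized one-store ratio at fixed $k$ and the behavior at the steps themselves, where $\beta$ is an integer.

\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection{Lower Bounds for Marginal Writers}

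\begin{proof}[Proof of Proposition~\ref{prop:gvt}]
Let $B=2$ and let $\xi>0$ be small. Units $a_1,a_2$ have weight $1$, units $b_1,b_2$ have weight $1-2\xi$, and unit $d$ has weight $2-2\xi$. The first four groups are singletons covering $a_1,a_2,b_1,b_2$, at costs $1,1,1-\xi,1-\xi$. The fifth group offers $\{a_1,a_2\}$ or $\{d\}$, and the sixth offers $\{a_1,a_2\}$, all at cost $\xi$. The last four groups can cover every unit within budget, so $\opt=6-6\xi$.

A threshold that admits density $1$ fills the budget with the first two groups. Any other threshold rejects the first four groups. It does not choose $\{d\}$ either, because $\{a_1,a_2\}$ has the same cost and a larger marginal. In both cases the value is at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(a)]
Use the packages of Section~\ref{sec:tight}. Since $(m+1)A>B$, a feasible store uses at most $m$ of the first $N$ groups. By \eqref{eq:sep}, any $m$ of these groups other than $S$ cost at least $2+\sum_{t\in S}c_t$, which leaves no room for $G_{N+1}$. So a feasible store uses at most $m$ of the first $N+1$ groups unless it uses exactly $S\cup\{N+1\}$. The novel candidates of those groups and the summary cost exactly $B$. Hence $\opt=2m+1$.

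Fix the writer's random choices. By \eqref{eq:hardF}, every marginal revealed in the first $N$ groups equals $1$. The writer's decisions at a group $t\le N$ are therefore a function of $s_1,\ldots,s_{t-1}$.

Call $S$ \emph{guessed} by a store if, after $N$ groups, that store uses exactly the groups in $S$. Each store guesses at most one set. Indeed, if $S$ and $S'$ first differ at $t$, the store makes the same decision at $t$ under both, and this decision is wrong for one of them. So $S$ is guessed with probability at most $L/M$.

Now fix an $S$ that is not guessed. All marginals revealed at $G_{N+1}$ also equal $1$. The at most $Lm$ insertions from the first $N+1$ groups are thus independent of which candidates are novel. One of them is novel with probability at most $Lm/n=L/M$. If none is, every store has value at most $m$.
\end{proof}

\subsection{The Programmed Writer}

In this subsection $F$ is the truncated objective, so $F\le1$. Fix a feasible set $O$, a scale $D$, and $H\subseteq O$ with $|H|\le m$ and $\hat c(O\setminus H)\le1$. We build a program with knowledge of the whole package. For now, instructions are executed without regard to the budget.

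Call $o\in O$ a \emph{landmark} if $o\in H$ or $\hat c_o>\gamma$. There are at most $m+1/\gamma<2/\gamma$ landmarks. The group of each landmark forms a segment by itself. Cut each maximal run of other groups into \emph{ordinary} segments from left to right, closing a segment once its elements of $O$ have scaled cost at least $\gamma$. There are at most $3/\gamma$ ordinary segments. In each, the elements of $O$ have total scaled cost $a<2\gamma$, called its \emph{load}.

We process the segments in order, maintaining a program, its store $X$, and a \emph{debt} $d$ that starts at $0$. The program always ends no later than the last processed group. It may end earlier, in which case the next instruction starts inside a segment already processed. Write $d_+=\max\{d,0\}$.

\emph{Ordinary segment.} Let $\lambda$ be $d_+/\sigma^2$ rounded up to a multiple of $\sigma$, and append $\Buy(\lambda)$ as a \emph{trial}. If it ends by the last group of the segment, keep it, add its scaled cost $b<2\gamma$ to $d$, and start another trial. Otherwise, stop the trial after that group and abandon it, restoring the program and $X$. Then subtract the load from $d$ and move to the next segment. An abandoned trial has gain less than $\gamma^2$. Each kept trial reads at least one group, so this process terminates.

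\emph{Landmark $o\in G_t$.} Define its \emph{charge} $\pi(o)=\Delta(o\mid X)$. If $o\in H$, we may \emph{skip} it, and this decision may depend on $\pi(o)$. Otherwise we \emph{match} it. Round $\pi(o)$ down to $v$ and $\hat c_o$ up to $s$, both multiples of $\gamma^2$, and append $\Take(s,v)$. In part (c), elements of $H$ are matched by $\Pin(t,v)$ instead. Since $o$ itself qualifies, the instruction ends by group $t$. It gains at least $\pi(o)-\gamma^2$ at scaled cost at most $\hat c_o+\gamma^2$. A \Pin\ spends at most $c_o$.

\begin{lemma}[Pacing]\label{lem:pace}
The resulting program has legal parameters and length at most $2/\gamma^2$. After each segment, $c(X)$ exceeds the cost of the processed, unskipped elements of $O$ by at most $3\sigma D$. At the end,
\[
2F(X)\ \ge\ F(O)-\sum_{o\text{ skipped}}\pi(o)-5\sigma .
\]
\end{lemma}

\begin{proof}
\emph{Cost.} A trial started with $d\ge\sigma$ has $\lambda\ge1/\sigma$, so its scaled cost is at most $\sigma$ times its gain. The kept trials of this kind therefore cost at most $\sigma$ in total. A trial started with $d<\sigma$ leaves $d<\sigma+2\gamma$. Considering the most recent such trial gives $d\le2\sigma+2\gamma$ at all times, and hence $\lambda\le3/\sigma$. Also $s\le1$ in every \Take, because either $o\notin H$ or $D=B$.

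The debt is the scaled cost of the kept trials minus the processed loads. Rounding at landmarks adds at most $2\gamma$. The scaled excess is therefore at most $2\sigma+4\gamma\le3\sigma$. The loads satisfy $\sum a\le1$, so the kept trials satisfy $\sum b\le2$. At most $1/\gamma^2$ kept trials end by gain, at most $2/\gamma$ end by cost, and there are at most $2/\gamma$ other instructions. This gives the length bound.

\emph{Prices.} Let $\phi(d)=d_+^2/(2\sigma^2)$. Its derivative is $\sigma^{-2}$-Lipschitz, so for $|x|\le2\gamma$,
\[
\phi(d+x)-\phi(d)\le xd_+/\sigma^2+\sigma|x| .
\]
A kept trial thus changes $\phi$ by at most $\lambda b+\sigma b$. Subtracting a load changes it by at most $-\bar\lambda a+2\sigma a$, where $\bar\lambda$ is the price of the segment's abandoned trial. This is the largest price used while processing that segment. Since $\phi$ starts at zero and is nonnegative,
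\begin{equation}\label{eq:drift}
\sum_{\text{ordinary segments}}\bar\lambda a\ \le\ \sum_{\text{kept trials}}\lambda b+4\sigma .
\end{equation}

\emph{Value.} Let $o\in O\cap G_t$ lie in an ordinary segment. Exactly one of the trials made while processing that segment reads $G_t$. Define $\pi(o)$ as the marginal of $o$ against that trial's store just before $G_t$. Since $\hat c_o\le\gamma$, the trial considers $o$. Hence $\pi(o)$ is at most $\bar\lambda\hat c_o$ plus the surplus that the trial collects at $G_t$, taken as zero if it inserts nothing.

All collected surpluses are nonnegative. Those of a kept trial with gain $g$ sum to $g-\lambda b$. Those of all abandoned trials sum to at most $(3/\gamma)\gamma^2=3\gamma$. By \eqref{eq:drift}, the charges in ordinary segments total at most $\sum_{\text{kept}}g+4\sigma+3\gamma$. The charges of matched landmarks exceed the gains of their instructions by at most $2\gamma$ in total. Therefore
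\[
\sum_{o\text{ not skipped}}\pi(o)\le F(X)+4\sigma+5\gamma .
\]
Let $Y$ be the final $X$ together with all insertions of abandoned trials. Each such trial started from a subset of $X$, so submodularity gives $F(Y)\le F(X)+3\gamma$. Every charge is a marginal against a subset of $Y$, so $F(O)\le F(Y)+\sum_{o\in O}\pi(o)$. The claim follows because $8\gamma\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(b,c)]
Suppose that a program, executed without regard to the budget, has final cost at most $B$. Then each candidate it selects fits when selected, so restricting attention to fitting candidates changes no decision. The writer's main store for that program is therefore the store analyzed above.

Let $O$ be feasible with $F(O)=1$. Remove its $m-1$ most expensive elements, or all its elements if there are fewer, and call the rest $O'$. In part (b), $D=B$. In part (c), let $D\ge1$ be the least power of two with $D\ge c(O')$.

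\emph{Case 1: some element of $O'$ costs at least $3\sigma D$.} Let $H$ consist of the $m$ most expensive elements of $O$, listed as $h_1,\ldots,h_m$ in arrival order. Each costs at least $3\sigma D$. Run the construction, skipping the first $h_i$ with $\pi(h_i)\le\theta$ and no other element.

If an element is skipped, the program has at most $m-1$ \Pin\ instructions. Lemma~\ref{lem:pace} gives $c(X)\le c(O)\le B$ and
\[
F(X)\ge(1-\theta-5\sigma)/2\ge m\theta-\varepsilon .
\]

If no element is skipped, cut the program just after the instruction that matches $h_{m-1}$. For $m=1$, use the empty program. The element $h_m$ has not yet been processed at the cut, so the cut program costs at most $c(O)-c_{h_m}+3\sigma D\le B$. Mark the instructions that match $h_1,\ldots,h_{m-1}$. When the program ends, the shadow store $X'$ has $m-1$ elements, and $F(X')\ge(m-1)(\theta-\gamma^2)$ by submodularity.

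The element $h_m$ arrives later and satisfies $\Delta(h_m\mid X')\ge\pi(h_m)>\theta$. It also fits $X'$. In part (b) this is because any $m$ candidates fit. In part (c) it is because each \Pin\ spent at most the cost of its $h_i$. So the shadow store makes its final insertion and reaches $m\theta-m\gamma^2\ge m\theta-\varepsilon$.

\emph{Case 2: every element of $O'$ costs less than $3\sigma D$.} Take $H=O\setminus O'$ and skip nothing. There are two situations in which the construction for $O$ already stays within budget. One is part (b) with $c(O)\le(1-3\sigma)B$. The other is part (c) with $O'=\emptyset$, where $D=1$ and the excess $3\sigma<1$ vanishes by integrality.

In all other situations $c(O')\ge D/(2m)=6\sigma qD$. In part (b), this follows from $c(O')>(1/m-3\sigma)B$. In part (c), it follows from the choice of $D$. We can therefore greedily extract from $O'$ disjoint sets $W_1,\ldots,W_q$, each with cost in $[3\sigma D,6\sigma D)$. Submodularity gives $\sum_i\bigl(F(O)-F(O\setminus W_i)\bigr)\le1$, so $F(O\setminus W_i)\ge1-1/q$ for some $i$. The construction for $O\setminus W_i$ stays within budget.

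In every situation of Case 2, Lemma~\ref{lem:pace} yields $F(X)\ge(1-1/q-5\sigma)/2\ge1/2-\varepsilon$.
\end{proof}

\subsection{One Deterministic Store}

Scale costs so that $B=1$.

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Let $X$ and $\lambda$ be the final store and price. An insertion at price $\lambda'$ raises the price by $\lambda'c_u$. The collected surpluses therefore sum to $F(X)-(\lambda-\lambda_0)$, and this is nonnegative.

Suppose $c(X)>1-1/k$. Concavity of the logarithm gives $1+c\ge(1+1/k)^{kc}$ for $0\le c\le1/k$. Hence $\lambda\ge E_k\lambda_0$, and $F(X)\ge(E_k-1)\lambda_0=\alpha_kV$.

Otherwise, every candidate fit when it arrived. The marginal of an optimal element $o$ on arrival was then at most $\lambda c_o$ plus the surplus collected in its group. By submodularity,
\[
V\le\opt\le F(X)+\lambda+\bigl(F(X)-\lambda+\lambda_0\bigr).
\]
Thus $F(X)\ge(V-\lambda_0)/2=\alpha_kV$.
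\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Candidates are finite unions of intervals in $[0,1]$, and $F$ is the length covered. We describe an adaptive adversary with finitely many plays, all ending with $\opt=1$. The evidence units and the padded length $T$ can thus be fixed in advance, and a deterministic writer determines one package. Let $\lambda_0=1/(2E_k-1)=1-2\alpha_k$. Take an integer $Q\ge k$ and put $\xi=1/(kQ)$.

There are up to $k-1$ stages. Suppose the store covers a set $C$ of length $f$ at the start of a stage. Offer up to $k$ singleton groups, each of cost $1/k-\xi$ and length $(\lambda_0+f)/k$, disjoint from each other and from $C$. The stage ends as soon as the writer inserts one. This multiplies $\lambda_0+f$ by $1+1/k$, so $f\le\lambda_0(E_k-1)=\alpha_k$ throughout. In particular $\lambda_0+2f\le1$, and there is room for the offered sets.

If the writer rejects all $k$ offers of a stage, the part of $[0,1]$ outside $C$ and these offers has length $1-\lambda_0-2f$. Offer its two halves as one group, at cost $\xi$ each. Let $J$ be the half the writer takes, or either half if it takes none. Then offer $C\cup J$ at cost $\xi$ and stop. The $k$ rejected sets, the other half, and $C\cup J$ cover $[0,1]$ at cost $1-k\xi+2\xi\le1$. The writer covers at most $f+(1-\lambda_0-2f)/2=\alpha_k$.

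If the writer completes all $k-1$ stages, it has value $\alpha_k$ and remaining budget $1/k+(k-1)\xi$. Partition $[0,1]$ into $Q$ equal intervals and offer them one at a time, at cost $k\xi=1/Q$ each. If the writer rejects all of them, they form an optimal store. As soon as it inserts one, its remaining budget is below $1/k$. Then offer $[0,1]$ at cost $1/k$ and stop. The writer's value is at most $\alpha_k+1/Q$, and $Q$ is arbitrary.
\end{proof}

\subsection{Randomized Row Writers}

Again $B=1$.

\begin{proof}[Proof of Lemma~\ref{lem:cleanup}]
The secrets $O_1,\ldots,O_R$ are disjoint subsets of $U$, and round $i$ uses the threshold $1/(R-i+1)$. The last threshold is $1$, so the secrets partition $U$. The coordinates of the cleanup play no part in $U$ or $C$, so $\nu(O_j\setminus C)=\nu(U\setminus C)/R$.

Candidates of rounds after $j$ miss $O_j$. On $O_j\setminus C$, a non-secret candidate of a round $i\le j$ is determined by its own independent coordinate. The uncovered fraction of $O_j\setminus C$ is therefore at least
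\[
\prod_{i\le j}\frac{R-i}{R-i+1}=\frac{R-j}{R}.
\]
The average over $j$ is $\frac12(1-\frac1R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(c)]
Fix $\alpha$ with $\frac{e-1}{2e-1}<\alpha<\frac12$. Put $\mu_0=1-2\alpha$ and $g(\mu)=\ln\frac{1+\mu}{1+\mu_0}$. We have
\[
\int_{\mu_0}^1\frac{g'(\mu)}{\mu}\,d\mu=\ln\frac{1-\alpha}{1-2\alpha}>1 .
\]
So there are $\mu_0<\mu_1<\cdots<\mu_P<1$ with $\Gamma:=\sum_{i=1}^P\bigl(g(\mu_i)-g(\mu_{i-1})\bigr)/\mu_i>1$. Let $k$ be large enough that $\chi:=\bigl(1-\frac1{k(1-\mu_P)}\bigr)^{-1}$ lies in $(1,\Gamma)$.

\emph{Packages.} Phase $i$ consists of $k$ rounds of size $\mu_i/k$, the first on $\Omega$ and each later one on the preceding remainder. Its candidates cost $2/(2k+1)$. For $I\in[P]$, the random package $\mathcal P_I$ consists of phases $1,\ldots,I$ and then a cleanup of the final remainder of phase $I$. Cleanup candidates cost $1/((2k+1)R)$. Pad each package to $T=Pk+R$ groups. The secrets of phase $I$ and of the cleanup cover $\Omega$ at cost $1$, so $\opt=1$.

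Let $kz_i$ be the number of insertions in phase $i$. The budget forces $\sum_iz_i\le1$. The law of $(z_1,\ldots,z_I)$ is the same under $\mathcal P_I$ and $\mathcal P_P$. With probability at least $1-T/n$ the writer inserts no secret. Fix such an outcome.

\emph{One phase.} Consider a phase with parameters $\mu$ and $z$. Let $\Omega=U_1\supseteq\cdots\supseteq U_{k+1}$ be its successive remainders, and let $K$ be the set of rounds in which the writer inserts. The threshold of round $r$ is $\eta_r=\mu/(k\nu(U_r))\le1/(k(1-\mu_P))$, so $1-\eta_r\ge e^{-\chi\eta_r}$. Given its coordinates for the secrets, a uniform point of $\Omega$ is thus missed by the insertions of this phase with probability at least $\exp(-\chi\sum_{r\in K}\eta_r\mathbf 1_{U_r})$.

For $h\in\{0,\frac12\}$, let $\psi=1-h\mathbf 1_{U_{k+1}}$. Then
\[
\int\psi\,\mathbf 1_{U_r}\,d\nu=\nu(U_r)-h\,\nu(U_{k+1})\le\nu(U_r)\int\psi\,d\nu .
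\]
Jensen's inequality for the probability measure proportional to $\psi\,d\nu$ gives
\begin{equation}\label{eq:phase}
\int_{\text{missed}}\psi\,d\nu\ \ge\ \bigl(1-h(1-\mu)\bigr)\,e^{-\chi\mu z}.
\end{equation}

\emph{All phases.} Different phases use different coordinates. Apply \eqref{eq:phase} with $h=0$ to the phases before $I$ and with $h=\frac12$ to phase $I$. The cleanup covers nothing outside the final remainder. By Lemma~\ref{lem:cleanup}, the uncovered measure on $\mathcal P_I$ is therefore at least
\[
\Bigl(1-\frac1R\Bigr)\frac{1+\mu_I}{2}\exp\Bigl(-\chi\sum_{i\le I}\mu_iz_i\Bigr).
\]
Put $Z_I=\sum_{i\le I}\mu_i\E z_i$. Taking expectations and using Jensen's inequality again, the expected value on $\mathcal P_I$ is at most
\begin{equation}\label{eq:value}
1-\frac{1+\mu_I}{2}e^{-\chi Z_I}+\frac1R+\frac Tn .
\end{equation}

We have $\sum_{i=1}^P(Z_i-Z_{i-1})/\mu_i=\sum_i\E z_i\le1$, and each of $Z_1,\ldots,Z_P$ has a positive coefficient in this sum. If $\chi Z_i>g(\mu_i)$ held for every $i\ge1$, we would obtain $\chi>\Gamma$. Hence $\chi Z_I\le g(\mu_I)$ for some $I$. For this $I$, the bound \eqref{eq:value} is at most $\alpha+1/R+T/n$. Take $R$ large and then $n$ large. Some fixed choice of the secrets satisfies the same bound.
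\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rows}]
Let $x_t=\frac14(3R)^{t-N}$ and $n=N(R+2)$. Draw $\tau$ uniformly from $[N]$. For $t\le\tau$, group $t$ is a round of size $\frac14$ on $\Omega$, at cost $\frac12-x_t$. Group $\tau+1$ is a round of size $\frac14$ on the remainder of group $\tau$, at cost $\frac12$. Call all these candidates \emph{expensive}. They are followed by a cleanup of the last remainder $U$, which has measure $\frac12$, at cost $x_\tau/R$ per candidate. The secrets from group $\tau$ onward cover $\Omega$ at cost $1$, so $\opt=1$.

Since $\sum_tx_t<\frac12$, a store holds at most two expensive candidates. The first $\tau$ groups look the same as they do when $\tau=N$. Hence some store uses group $\tau$ with probability at most $2L/N$. A secret from group $\tau$ onward is inserted with probability at most $L(R+2)/n=L/N$. Suppose neither happens.

If a store holds two expensive candidates, one of them comes from a group before $\tau$. They are then independent events of measure $\frac14$, and they cover $\frac7{16}$. The remaining budget is at most $2x_{\tau-1}<x_\tau/R$, so no cleanup candidate fits.

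If a store holds one expensive candidate, that candidate covers a quarter or a third of $U$. At most $\frac38$ of measure is left uncovered in $U$. By Lemma~\ref{lem:cleanup}, the final value is at most $\frac14+\frac12(1+\frac1R)\frac38\le\frac7{16}+\frac1R$. A store with no expensive candidate obtains at most $\frac14(1+\frac1R)$. The expected value is thus at most $\frac7{16}+\frac1R+\frac{3L}N$.
\end{proof}

\end{document}
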